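\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lf}{\mathsf{L}}
\newcommand{\Rt}{\mathsf{R}}

\begin{document}
\title{The Ellipsotron: John Ellipsoids in a Nearly Optimal Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Ellipsotron}
\institute{}
\maketitle

\begin{abstract}
We treat the computation of the John ellipsoid of $n$ points in $\mathbb{R}^d$ as a margin maximisation problem and solve it in the manner of the Margitron, by keeping an additive update and letting its threshold grow with the number of updates. The resulting deterministic streaming algorithm stores $O(d^2)$ numbers and finds a $(1+\epsilon)$-approximation in $O(1/\epsilon)+\log^*(n/d)$ passes, where $O(\epsilon^{-1}\log(n/d))$ were previously needed. We then show that the dependence on $\epsilon$ is optimal in high dimension. Even randomised algorithms with $2^{d^{1/4}}$ bits of memory need $\Omega(1/\epsilon)$ passes when $\epsilon\ge 1/\ln d$, and $\Omega(1/\sqrt{\epsilon})$ passes when $\epsilon\ge d^{-1/15}$. This answers a question of Woodruff and Yasuda.
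\end{abstract}

\section{Introduction}
The ellipsoid of least volume containing a set of points, known as its John ellipsoid \cite{John}, is one of the basic summaries of high-dimensional data. It is used to round convex bodies, and its dual is the D-optimal design problem of statistics \cite{KW,Todd}. When the points are too many to be held in memory they must be read as a stream, and the main cost of approximating the ellipsoid is the number of passes over them.

An early algorithm for the problem is that of Wynn \cite{Wynn}, which repeatedly adds the worst covered point to the design. Its descendants \cite{Kha,KY} reach a $(1+\epsilon)$-approximation in roughly $d/\epsilon$ steps, each of which takes a full pass. Cohen, Cousins, Lee and Yang \cite{CCLY} reweight all the points at once and need $O(\epsilon^{-1}\log(n/d))$ iterations; see \cite{LYJ} for recent work on the high-accuracy regime. Woodruff and Yasuda \cite{WY24} turned this iteration into a streaming algorithm with as many passes and $O(d^2\epsilon^{-1}\log(n/d))$ words of memory. In a single pass one can round the data with a logarithmic loss \cite{WY22,MMO}. The algorithm of \cite{WY22}, which builds on online row sampling \cite{CMP}, does so by adding a point whenever its leverage score exceeds a constant threshold. The same work shows that one pass does not suffice to recover the shape of the exact ellipsoid. We know of no lower bound for several passes.

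Woodruff and Yasuda asked whether a small-space algorithm can obtain a $(1+\epsilon)$-approximation in fewer than $O(\epsilon^{-1}\log(n/d))$ passes, or whether many passes are necessary \cite[Question 3.4]{WY24}. We answer both parts. Our starting point is the Margitron of Panagiotakopoulos and Tsampouka \cite{PT}. The Perceptron with a constant margin threshold guarantees only half of the maximum margin, and they showed that the same update guarantees any fraction once the threshold grows with the number of updates. Their proof squeezes the length of the weight vector between two bounds. We make the same change to the constant-threshold rule of \cite{WY22} and squeeze a determinant instead. The resulting algorithm, which we call the Ellipsotron, makes $O(1/\epsilon)+\log^*(n/d)$ passes. Our main result is that the term $1/\epsilon$ cannot be improved. For $\epsilon\ge1/\ln d$ the Ellipsotron is therefore optimal up to a constant factor and the additive iterated logarithm.

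The lower bound draws on two known devices. Hiding a relevant point among many decoys goes back to Agarwal and Sharathkumar \cite{AS}, and a branching family of decoys was recently used in a one-pass bound for enclosing balls \cite{MEB}. Pointer jumping on trees is a standard source of multi-pass bounds \cite{NW,CCM,CW}. What we add is a geometric construction in which $\Omega(1/\epsilon)$ levels of decoys can be nested without any of them affecting the ellipsoid.

The algorithm is described in Section 2 and analysed in Section 3. The lower bounds are proved in Section 4, and Section 5 concludes.

\section{The Ellipsotron Algorithm}
We are given nonzero patterns $y_1,\dots,y_n$ which span $\mathbb{R}^d$. As in \cite{CCLY,WY24}, ellipsoids are centred at the origin. A positive definite matrix $X$ defines the ellipsoid $E(X)=\{x: x^\top X^{-1}x\le1\}$, and we call $X$ \emph{enclosing} if $E(X)$ contains every pattern. The John ellipsoid is $E(X_\star)$, where $X_\star$ is the enclosing matrix of least determinant. An enclosing matrix $X$ is an \emph{$s$-approximation} if
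\begin{equation}\label{approx}
X=\sum_i w_i\,y_iy_i^\top \quad\text{with}\quad w_i\ge0,\quad \sum_i w_i\le sd \enspace.
\end{equation}
Up to scaling this is the notion of \cite{Kha,CCLY}. It has two consequences. First, $v^\top Xv\le sd\max_i(v\cdot y_i)^2$ for all $v$, so that
\begin{equation}\label{round}
(sd)^{-1/2}E(X)\subseteq \operatorname{conv}\{\pm y_i\}\subseteq E(X)\enspace,
\end{equation}
which is the polar form of the guarantee stated in \cite{WY24}. Second, $\tr(X_\star^{-1}X)\le sd$, and the inequality of the arithmetic and geometric means gives
\begin{equation}\label{vol}
\det X\le s^d\det X_\star\enspace.
\end{equation}
Our algorithm achieves (\ref{approx}) with $s=1+\epsilon$. Our lower bounds apply to every algorithm that returns an enclosing matrix satisfying (\ref{vol}).

Define the \emph{margin} of a pattern $y$ with respect to a positive definite matrix $M$ by $\mu_M(y)=1/(y^\top M^{-1}y)$. Then $M/B$ is enclosing exactly when all margins are at least $B$. The only update we use is
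\begin{equation}\label{update}
M'=M+yy^\top\enspace.
\end{equation}
By the Sherman--Morrison formula and the matrix determinant lemma,
\begin{equation}\label{facts}
\mu_{M'}(y)=\mu_M(y)+1\enspace,\qquad \det M'=\Bigl(1+\frac1{\mu_M(y)}\Bigr)\det M\enspace.
\end{equation}
Moreover, since $M'\succeq M$, an update never lowers the margin of any pattern.

If $M$ is a sum of $t$ terms $yy^\top$, the reciprocals of their margins add up to $d$, so the smallest margin is at most $t/d$. We aim at a fraction of this value close to $1$. The Margitron uses a threshold proportional to a power of $t$ below $1$, because its maximum margin is unknown. Here the target is known and the threshold can be linear in $t$, somewhat as in the dynamic margin rule of \cite{PT11}. We refresh it only between epochs (passes), so that each epoch ends with all margins above a common value. The algorithm is given in Fig.~\ref{alg}.

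\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Input:} an accuracy $0<\epsilon\le1$. Put $\delta=1/\lceil3/\epsilon\rceil$.

\smallskip
\textbf{Epoch $1$:} compute $M=\delta^{-1}\sum_i y_iy_i^\top$, and put $t=n/\delta$, $B_1=1/\delta$.

\smallskip
\textbf{For $k=1,2,\dots$}
\begin{enumerate}
\item Put $B_{k+1}=t/((1+\delta)d)$.
\item If $B_{k+1}\le(1+\delta)B_k$, return $M/B_k$.
\item \textbf{Epoch $k+1$:} for each pattern $y$ in turn,\\
\hspace*{1em}while $\mu_M(y)<B_{k+1}$, put $M\leftarrow M+yy^\top$ and $t\leftarrow t+1$.
\end{enumerate}
\end{minipage}}
\caption{The Ellipsotron.}\label{alg}
\end{figure}

Let $M_k$ and $t_k$ be the values of $M$ and $t$ after epoch $k$, and put
\[
X_k=\frac{M_k}{B_k}\enspace,\qquad \sigma_k=\frac{B_{k+1}}{B_k}\enspace,\qquad g_k=\frac1d\ln\frac{\det X_k}{\det X_\star}\enspace.
\]
After epoch $k$ every margin is at least $B_k$. For $k=1$ this follows from $M_1\succeq B_1y_iy_i^\top$, and for $k>1$ from the fact that margins never fall. Hence $X_k$ is enclosing. Its weights add up to $t_k/B_k=(1+\delta)\sigma_kd$, so it is a $(1+\delta)\sigma_k$-approximation. By (\ref{vol}) and the minimality of $X_\star$,
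\begin{equation}\label{squeeze}
0\le g_k\le\ln\sigma_k+\delta\enspace.
\end{equation}

\section{Theoretical Analysis}
We write $\log^*A$ for the number of applications of $\log_2$ needed to bring $A$ down to at most $1$. We also put $\psi(\sigma)=\sigma-1-\ln\sigma$. This function is nonnegative, and it is increasing for $\sigma\ge1$.

\begin{lemma}\label{scalar}
Let $1/\delta\ge3$ be an integer and let $A\ge1$. Suppose that $\sigma_1\le A$, that $-\delta\le h_k\le\sigma_k-1$ for $1\le k\le k_{\rm c}$, and that
\[
\sigma_k>1+\delta\enspace,\qquad h_{k+1}\le h_k-\psi(\sigma_k)\qquad\text{for } 1\le k<k_{\rm c}\enspace.
\]
Then $k_{\rm c}\le\log^*A+12/\delta+4$ and $\prod_{k<k_{\rm c}}\sigma_k\le(A/\delta)^{12}$.
\end{lemma}
\begin{proof}
The sequence $h_k$ decreases, and whenever $h_k\ge0$ and $k<k_{\rm c}$,
\begin{equation}\label{rec}
h_{k+1}\le h_k-\psi(1+h_k)=\ln(1+h_k)\enspace.
\end{equation}
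We have $1+h_1\le A$, and $1+\ln x\le\log_2x$ for $x\ge10$. Thus $h_k\le9$ after at most $\log^*A$ steps, and $h_k\le1$ after three more. For $0\le h\le1$,
\[
\psi(1+h)=\int_0^h\frac{x}{1+x}\,dx\ge\frac{h^2}4\enspace.
\]
From then on $1/h_{k+1}\ge1/h_k+1/4$ as long as $h_{k+1}>0$, so $h_k\le\delta$ after at most $4/\delta$ further steps. Finally, every step lowers $h_k$ by at least $\psi(1+\delta)\ge\delta^2/4$. Since $h_k\ge-\delta$, at most $8/\delta$ steps remain. This proves the first claim.

For the second, let $u_k=h_k+2\delta$, so that $\delta\le u_k\le\sigma_k-1+2\delta$ and $u_1\le A$. Fix $k<k_{\rm c}$ and write $\sigma=\sigma_k$. The inequality $\ln\sigma\le(\sigma-1)/\sqrt\sigma$ gives
\[
\frac{u_{k+1}}{u_k}\le1-\frac{\sigma-1}{\sigma-1+2\delta}\bigl(1-\sigma^{-1/2}\bigr)\enspace.
\]
If $\sigma\le4$, the fraction is at least $1/3$ and $1-\sigma^{-1/2}\ge\frac14\ln\sigma$, so the right-hand side is at most $\sigma^{-1/12}$. If $\sigma>4$, it is at most $\sigma^{-1/2}+\sigma^{-1}\le\frac32\sigma^{-1/2}\le\sigma^{-1/12}$. Multiplying over $k<k_{\rm c}$ completes the proof. \qed
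\end{proof}

\begin{theorem}\label{upper}
The Ellipsotron returns a $(1+\epsilon)$-approximation after
\[
k_{\rm c}\le\frac{36}{\epsilon}+\log^*\frac nd+16
\]
epochs, whatever the order of the patterns in each epoch. Moreover, the counter $t$ never exceeds $2(n/\delta)^{13}$.
\end{theorem}
\begin{proof}
Suppose that epoch $k+1$ takes place. Then $\sigma_1,\dots,\sigma_k>1+\delta$, and in particular $B_{k+1}\ge1/\delta$. By (\ref{facts}), each update of this epoch raises $\ln\det M$ by at least
\[
\ln\Bigl(1+\frac1{B_{k+1}}\Bigr)\ge\frac1{B_{k+1}+1}\ge\frac1{(1+\delta)B_{k+1}}=\frac d{t_k}\enspace.
\]
There are $t_{k+1}-t_k=(\sigma_{k+1}-1)t_k$ such updates. Taking into account the change of normalisation from $B_k$ to $B_{k+1}$, we get
\begin{equation}\label{growth}
g_{k+1}\ge g_k-\ln\sigma_k+\sigma_{k+1}-1\enspace.
\end{equation}
Put $h_k=\sigma_k-1-g_k$. Then (\ref{growth}) reads $h_{k+1}\le h_k-\psi(\sigma_k)$, while (\ref{squeeze}) gives $-\delta\le h_k\le\sigma_k-1$. Since $\sigma_1\le n/d$, Lemma \ref{scalar} applies with $A=n/d$ to every initial part of the run. The bound on $k_{\rm c}$ follows from $1/\delta\le3/\epsilon+1$.

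At termination $\sigma_{k_{\rm c}}\le1+\delta$. The output is therefore a $(1+\delta)^2$-approximation, and $(1+\delta)^2\le1+\epsilon$. Finally, the second claim of the lemma gives
\[
t_{k_{\rm c}}=(1+\delta)\frac d\delta\prod_{k\le k_{\rm c}}\sigma_k\le2(n/\delta)^{13}\enspace. \tag*{\qed}
\]
\end{proof}

\begin{remark}
By (\ref{facts}) the inner loop adds exactly $\max\{0,\lceil B_{k+1}-\mu_M(y)\rceil\}$ copies of $yy^\top$, so it amounts to one rank-one update. If $M^{-1}$ is maintained as well, the algorithm stores $O(d^2)$ numbers and performs $O(d^2)$ arithmetic operations per pattern. For integer patterns with entries bounded by $U$, the matrix $M$ is integral. The state kept between patterns then fits exactly in $O(d^2\log(nU/\epsilon))$ bits, and each margin can be computed from it in polynomial time.
\end{remark}

\begin{remark}\label{warm}
The iterated logarithm is spent only on reaching a constant factor. Suppose that an enclosing matrix $X_0\preceq2X_\star$ is known, and replace the first epoch by $M=X_0/\delta$, $t=2d/\delta$. Then $\tr(X_\star^{-1}M)\le t$ throughout, so (\ref{squeeze}) still holds. The proof above, with $A=2$, yields an enclosing matrix satisfying (\ref{vol}) with $s=1+\epsilon$ in $O(1/\epsilon)$ passes.
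\end{remark}

\section{Lower Bounds}
An algorithm \emph{uses $S$ bits} if it has at most $2^S$ states between consecutive patterns. It may perform arbitrary computations, know its position in the stream and consult a random string free of charge. Its output is a function of its final state and of that string. We call it \emph{$\epsilon$-accurate} if on every input, with probability at least $2/3$, it returns an enclosing matrix satisfying (\ref{vol}) with $s=1+\epsilon$.

We begin with a form of the known bound for pointer jumping on a tree \cite{NW,CCM}. The short proof is included for completeness. We write $[N]=\{1,\dots,N\}$.

\begin{lemma}\label{pointer}
Let $F_j:[N]^{j-1}\to[N]$ for $1\le j\le p$ and $F_{p+1}:[N]^p\to\{0,1\}$ be independent uniformly random tables, and let $c_j=F_j(c_1,\dots,c_{j-1})$. Player $j$ knows $F_j$. In each of $p$ rounds of a deterministic protocol, players $p+1,p,\dots,1$, in this order, each broadcast $S$ bits. Then any function of the messages and of $c_1,\dots,c_p$ equals $c_{p+1}$ with probability at most $\frac12+p\sqrt{p(p+1)S/N}$.
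\end{lemma}
\begin{proof}
Let $T_j$ consist of $c_1,\dots,c_j$ and the messages of the first $j$ rounds. Let $e_j$ be the expected total variation distance between the law of $c_{j+1}$ given $T_j$ and the uniform law. Then $e_0=0$, and the probability to be bounded is at most $\frac12+e_p$.

Fix $1\le j\le p$. Let $T'$ consist of $T_{j-1}$ and the messages of players $p+1,\dots,j+1$ in round $j$. Each value of $T_{j-1}$, $T'$ or $T_j$ confines $(F_1,\dots,F_{p+1})$ to a product set, so the tables remain independent given that value. Passing from $T_{j-1}$ to $T'$ restricts only $F_{j+1},\dots,F_{p+1}$, and so leaves the law of $c_j$ unchanged. Passing from $T'$ to $T_j$ restricts only $F_1,\dots,F_j$, and so leaves the law of $F_{j+1}$ unchanged. Let $\Delta(c)\in[0,1]$ be the distance from uniform of the law of $F_{j+1}(c_1,\dots,c_{j-1},c)$ given $T'$. It follows that
\[
e_j=\Ex\,\Delta(c_j)\le e_{j-1}+\Ex\,\frac1N\sum_{c\in[N]}\Delta(c)\enspace.
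\]
Given $c_1,\dots,c_{j-1}$, these $N$ entries of $F_{j+1}$ are independent and uniform, and $T'$ reveals at most $p(p+1)S$ further bits. By subadditivity of entropy, their expected entropy losses add up to at most $p(p+1)S$. The inequalities of Pinsker and Jensen now bound the last term above by $\sqrt{p(p+1)S/N}$. Summing over $j$ proves the lemma. \qed
\end{proof}

The hard stream is built on a tree. At each node many decoys are shown before the true continuation is revealed, and squared lengths are perturbed by factors $1\pm z$. A decoy gains slack of first order in $z$ at the node where it leaves the true path, whereas each level below costs it only a term of second order. About $1/z$ levels can therefore be nested, and enough slack is left to hide a bit in the length of the patterns of each leaf.

\paragraph{Parameters.}
Fix integers $1\le q\le p$ and $N\ge2$, and put
\[
\theta=\frac q{16p}\enspace,\qquad z=\frac1{40p}\enspace,\qquad K=\Bigl\lceil\frac{16}{\theta z}\Bigr\rceil=\Bigl\lceil\frac{10240\,p^2}q\Bigr\rceil\enspace.
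\]
Take an integer $D$ and a power of two $m$ such that
\begin{equation}\label{cond}
D\ge2(16p/q)^q\enspace,\qquad m\ge K^2\ln(100DN^p)\enspace.
\end{equation}
The dimension is $d=mD$, and the coordinates are divided into $m$ \emph{rows} of size $D$.

\paragraph{Types.}
A \emph{type} is a word in the letters $\Lf,\Rt$ no proper prefix of which contains $p$ letters $\Lf$ or $q$ letters $\Rt$. It is \emph{terminal} if it contains $p$ letters $\Lf$ or $q$ letters $\Rt$ itself, and \emph{open} in the former case. Every type has length less than $2p$. The empty word has \emph{width} $D$. For a nonterminal type $\tau$ of width $D_\tau$ we put
\[
\ell_\tau=\lceil\theta D_\tau\rceil\enspace,\qquad D_{\tau\Lf}=D_\tau-2\ell_\tau\enspace,\qquad D_{\tau\Rt}=2\ell_\tau\enspace.
\]

\begin{lemma}\label{widths}
Every nonterminal type satisfies $\theta D_\tau\le\ell_\tau\le2\theta D_\tau$. The widths of the terminal types add up to $D$, and those of the open types to at least $D/2$.
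\end{lemma}
\begin{proof}
For the first claim it suffices that $\theta D_\tau\ge1$. If this holds for all proper prefixes of $\tau$, then each letter $\Rt$ of $\tau$ multiplies the width by at least $2\theta$, and each letter $\Lf$ by at least $1-4\theta$. Since $(1-4\theta)^p\ge e^{-q/3}\ge2^{-q}$, we obtain $\theta D_\tau\ge\theta(2\theta)^{q-1}2^{-q}D\ge1$ by (\ref{cond}).

Now start from the empty word and move from $\tau$ to $\tau\Rt$ with probability $D_{\tau\Rt}/D_\tau\le4\theta$, and otherwise to $\tau\Lf$. This walk ends at the terminal type $\tau$ with probability $D_\tau/D$. The expected number of letters $\Rt$ is at most $8\theta p=q/2$. By Markov's inequality the final type is open with probability at least $1/2$. \qed
\end{proof}

A type $\tau$ has $D_\tau$ \emph{positions}. If it is nonterminal, we call $D_{\tau\Lf}$ of them left positions and the others right positions. We fix four disjoint blocks of $\ell_\tau$ positions each, $P_1,P_2$ on the left and $P_3,P_4$ on the right. The \emph{factor} of a position $j$ is
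\[
\omega(j)=1-z\ \text{ on } P_1\cup P_4,\qquad \omega(j)=1+z\ \text{ on } P_2\cup P_3,\qquad \omega(j)=1\ \text{ elsewhere.}
\]
The mean of $\omega$ is $1$ over the left positions and also over the right positions. The mean of $1/\omega$ over all positions is
\begin{equation}\label{second}
1+\frac{4\ell_\tau}{D_\tau}\,\frac{z^2}{1-z^2}\le1+9\theta z^2\enspace.
\end{equation}
The \emph{exchange} is a fixed involution which swaps $P_1$ with $P_3$ and fixes all other positions.

\paragraph{The tree.}
All random choices below are independent. A node of type $\tau$ receives $D_\tau$ coordinates from each row, each with a weight. The root has the empty type and receives all coordinates with weight $1$. Every node begins by \emph{shuffling}: in each row it places the coordinates received in its positions, in uniformly random order.

A node of nonterminal type $\tau$ then forms $N$ \emph{arrangements}. Each is obtained from the shuffled order by applying the exchange with probability $1/2$, separately in every row. The node also draws a uniform \emph{pointer} $c^*\in[N]$. It has $N+1$ children:
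\begin{itemize}
\item for each $c\in[N]$ a left child of type $\tau\Lf$, which receives the coordinates in the left positions of arrangement $c$;
\item one right child of type $\tau\Rt$, which receives the coordinates in the right positions of arrangement $c^*$.
\end{itemize}
The weight of a coordinate in a child is its weight in the parent times the factor of its position in the arrangement used. All weights lie between $(1-z)^{2p}\ge0.95$ and $(1+z)^{2p}\le1.06$.

\paragraph{The stream.}
A node of terminal type is a leaf, and it draws a fair bit $b$. Consider one of its positions. Let $x_r$ be the coordinate placed there in row $r$, and let $V_r$ be its weight. For this position the leaf emits the $m$ patterns
\begin{equation}\label{pattern}
(K+b)\sum_{r=1}^mH_{ir}\bigl\lceil2K\sqrt{V_r}\bigr\rceil\,\mathbf{e}_{x_r}\enspace,\qquad i\in[m]\enspace,
\end{equation}
where $\mathbf{e}_x$ is a standard basis vector and $H$ is a fixed $m\times m$ Hadamard matrix. The stream lists the leaves in the lexicographic order of their types, with $\Lf$ before $\Rt$, and in a fixed order within each type. There are at most $N^p$ leaves of each type. Hence the stream has $n\le dN^p$ patterns, whose entries are integers of absolute value at most $3K^2$.

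Call a node \emph{true} if the path to it from the root uses only right children and left children selected by the pointer of their parent. The leaves which are not true are \emph{decoys}. There is one true leaf of each terminal type, and the true leaves partition the coordinates. Let $\Lambda$ be the sum of $yy^\top$ over the $d$ patterns of the true leaves. The columns of $H$ are orthogonal, so $\Lambda$ is diagonal, with
\begin{equation}\label{lambda}
\Lambda_{xx}=m(K+b)^2\bigl\lceil2K\sqrt{W_x}\bigr\rceil^2\enspace.
\end{equation}
Here $b$ is the bit of the true leaf containing $x$, and $W_x$ is the weight of $x$ in that leaf.

\begin{lemma}\label{decoys}
With probability at least $0.99$ the matrix $\Lambda$ is enclosing, and then $X_\star=\Lambda$.
\end{lemma}
\begin{proof}
Every enclosing $X$ satisfies $\tr(X^{-1}\Lambda)\le d$ and hence $\det X\ge\det\Lambda$, which gives the second claim. The patterns of the true leaves satisfy $y^\top\Lambda^{-1}y=1$, so it remains to treat the decoys.

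Condition on all the pointers, and fix a decoy and one of its positions. By (\ref{pattern}) and (\ref{lambda}), whatever the bits are, the corresponding patterns satisfy
\begin{equation}\label{load}
y^\top\Lambda^{-1}y\le\Bigl(1+\frac1K\Bigr)^4\frac1m\sum_{r=1}^m\frac{V_r}{W_{x_r}}\enspace.
\end{equation}
The $m$ ratios are independent, since each depends only on the shuffles and exchanges in its own row. We bound the mean of one of them and drop the index $r$.

Let $v$ be the last true node on the path to the decoy. The path leaves $v$ through a left child $c\neq c^*$. Let $j$ and $j^*$ be the positions of $x$ in arrangements $c$ and $c^*$ of $v$. The factors collected above $v$ are common to $V$ and $W_x$, so
\[
\frac V{W_x}=\frac{\omega(j)}{\omega(j^*)}\cdot\frac{V'}{W'}\enspace,
\]
where $V'$ and $W'$ are the products of the factors collected by $x$ at nodes below $v$, on the way to the decoy and to its true leaf respectively.

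First follow $x$ upwards from the decoy. Every child shuffles what it receives. Hence the position of $x$ in the arrangement of the parent is uniform over the left positions, or over the right positions in the case of a right child, and is independent of its positions further down. It follows that $\Ex V'=1$, and that $j$ is uniform over the left positions of $v$ and independent of $V'$.

Next, the pair $(j,V')$ is determined by the choices made in the subtree of child $c$, so it is independent of the exchanges at $v$. Arrangements $c$ and $c^*$ differ in our row with probability $1/2$, and $j\in P_1$ with probability at least $\theta$. If both events occur then $j^*\in P_3$, and otherwise $j^*=j$. Therefore
\[
\Ex\Bigl[\frac{\omega(j)}{\omega(j^*)}V'\Bigr]\le1-\frac\theta2\Bigl(1-\frac{1-z}{1+z}\Bigr)=1-\frac{\theta z}{1+z}\le e^{-0.97\,\theta z}\enspace.
\]

Finally, condition on all choices made outside the subtrees of the two true children of $v$. This fixes $x$, $j$, $j^*$ and $V'$. Follow $x$ downwards to its true leaf. At each nonterminal node on the way, a fresh shuffle makes its position in the arrangement selected by the pointer uniform over all positions. By (\ref{second}), the conditional mean of $1/W'$ is at most $(1+9\theta z^2)^{2p}\le e^{0.45\,\theta z}$. Altogether,
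\[
\Ex[V/W_x]\le e^{-\theta z/2}\le e^{-8/K}\enspace.
\]

The right-hand side of (\ref{load}) exceeds $1$ only if the average of the ratios exceeds $e^{-4/K}$, which is at least $e^{-8/K}+1/K$. The ratios lie in an interval of length less than $1$. By Hoeffding's inequality and (\ref{cond}), this has probability at most $e^{-2m/K^2}\le1/(100DN^p)$. A union bound over the at most $DN^p$ positions of leaves completes the proof. \qed
\end{proof}

\begin{theorem}\label{lower}
Let $p,q,N,K,D,m$ be as above, and let $\epsilon\le1/(10K)$. Consider streams of at most $dN^p$ integer patterns in dimension $d=mD$ with entries bounded by $3K^2$. Every $\epsilon$-accurate algorithm which makes at most $p$ passes over such streams uses at least $N/(500p^4)$ bits.
\end{theorem}
\begin{proof}
Run the algorithm on the random stream, let $X$ be its output, and put $Q=X^{-1}$. For a terminal type $\tau$, let $b_\tau$ be the bit of the true leaf of that type. Let $Q_\tau$ and $\Lambda_\tau$ be the principal submatrices on the $mD_\tau$ coordinates of this leaf, and let $\Lambda^+_\tau$ be the value that $\Lambda_\tau$ would have if $b_\tau$ were $1$. We guess that $b_\tau=1$ if $\det(Q_\tau\Lambda_\tau^+)\le1$, and that $b_\tau=0$ otherwise. If $X$ is not positive definite we guess $0$.

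With probability at least $0.99\cdot\frac23$, the matrix $\Lambda$ is enclosing and the algorithm succeeds. Assume that this happens. Summing $y^\top Qy\le1$ over the patterns of a true leaf gives $\tr(Q_\tau\Lambda_\tau)\le mD_\tau$, and hence
\[
\det(Q_\tau\Lambda_\tau)\le1\qquad\text{for every terminal }\tau\enspace.
\]
A guess can therefore be wrong only if $b_\tau=0$, and in that case $\det(Q_\tau\Lambda_\tau)\le(1+1/K)^{-2mD_\tau}$. Let $fD$ be the total width of the wrongly guessed types. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus
\[
(1+\epsilon)^{-d}\le\det(Q\Lambda)\le\prod_\tau\det(Q_\tau\Lambda_\tau)\le(1+1/K)^{-2fd}\enspace,
\]
which gives $f\le\epsilon(K+1)/2\le1/16$. By Lemma \ref{widths}, the correct guesses account for at least $7/8$ of the total width of the open types. Averaging over these types, we find a fixed open type $\tau$ whose bit is guessed correctly with probability at least $0.99\cdot\frac23\cdot\frac78>0.57$.

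We now turn this guess into a protocol. For $1\le j\le p$, let $\tau_j$ be the prefix of $\tau$ that precedes its $j$th letter $\Lf$. The nodes of type $\tau_j$ are indexed by $[N]^{j-1}$, and their pointers form a table $F_j$. The leaves of type $\tau$ are indexed by $[N]^p$, and their bits form a table $F_{p+1}$. Fix all other random choices, including those of the algorithm, so that the probability of a correct guess stays above $0.57$. In the notation of Lemma \ref{pointer}, the true leaf of type $\tau$ has index $(c_1,\dots,c_p)$, and $b_\tau=c_{p+1}$.

The patterns of a leaf depend on the pointer of a node only if the leaf lies in the subtree of its right child. Hence they depend on $F_j$, for $j\le p$, only if the type of the leaf begins with $\tau_j\Rt$. In lexicographic order the terminal types after $\tau$ are those beginning with $\tau_p\Rt$, then those beginning with $\tau_{p-1}\Rt$, and so on. The stream thus splits into $p+1$ consecutive segments. The first ends with the leaves of type $\tau$ and is determined by $F_{p+1}$. The following ones are determined by $F_p,\dots,F_1$ respectively. The players can therefore simulate one pass per round by broadcasting the state of the algorithm.

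The coordinates and weights of each leaf of type $\tau$ do not depend on the tables. Our guess is consequently a function of the last message and of $c_1,\dots,c_p$. If the algorithm uses $S$ bits, Lemma \ref{pointer} gives $p\sqrt{p(p+1)S/N}\ge0.07$, and so $S\ge N/(500p^4)$. \qed
\end{proof}

\begin{theorem}\label{main}
Let $d$ be a sufficiently large power of $4$, and consider streams of at most $2^d$ integer patterns in $\mathbb{R}^d$ with entries bounded by $d$. The number of passes made by an $\epsilon$-accurate algorithm which uses at most $2^{d^{1/4}}$ bits is
\[
\Omega\Bigl(\frac1\epsilon\Bigr)\ \text{ if }\ \frac1{\ln d}\le\epsilon\le1\enspace,\qquad
\Omega\Biggl(\sqrt{\frac{\ln d}{\epsilon\ln(1/\epsilon)}}\,\Biggr)\ \text{ if }\ d^{-1/15}\le\epsilon<\frac1{\ln d}\enspace.
\]
\end{theorem}
\begin{proof}
Put $a=2^{-17}/\epsilon$. If $a<1$ we are in the first case, and the claim holds because at least one pass is needed. Otherwise we choose below an integer $1\le q\le a$, and put
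\[
p=\lfloor\sqrt{qa}\rfloor\enspace,\qquad m=D=\sqrt d\enspace,\qquad N=\lceil\exp(d^{1/4})\rceil\enspace.
\]
Then $q\le p\le a$ and $p\le K\le10241a\le1/(10\epsilon)\le d^{1/15}$. For large $d$ it follows that
\[
K^2\ln(100DN^p)=O(d^{9/20})\le m\enspace,\qquad N/(500p^4)>2^{d^{1/4}}\enspace,
\]
and also that $3K^2\le d$ and $dN^p\le2^d$. By Theorem \ref{lower}, more than $p$ passes are needed provided that $(16p/q)^q\le d^{1/3}$.

If $\epsilon\ge1/\ln d$, take $q=\lfloor a\rfloor$. Then $p=q=\Omega(1/\epsilon)$ and $16^q\le d^{1/3}$. If $\epsilon<1/\ln d$, take
\[
q=\Bigl\lfloor\min\Bigl\{a,\ \frac{\ln d}{3\ln(1/\epsilon)}\Bigr\}\Bigr\rfloor\ge1\enspace.
\]
The condition holds because $16p/q\le16a\le1/\epsilon$. Moreover, $q=\Omega(\ln d/\ln(1/\epsilon))$ because $a>2^{-17}\ln d$. This gives the second bound. \qed
\end{proof}

\begin{remark}
On these streams the Ellipsotron keeps $O(d^3)$ bits and makes $O(1/\epsilon)+\log^*d$ passes. The optimal number of passes is thus $\Theta(1/\epsilon)$ for $1/\ln d\le\epsilon\le1/\log^*d$. Furthermore, the fixed matrix $X_0=5mK^4I$ encloses every pattern (\ref{pattern}) and satisfies $X_0\preceq2\Lambda$. The lower bound therefore persists under the promise of Remark \ref{warm}, and under that promise the optimal number of passes is $\Theta(1/\epsilon)$ for all $1/\ln d\le\epsilon\le2^{-17}$.
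\end{remark}

\begin{remark}
The hard streams are long. Taking $q=p$ in Theorem \ref{lower}, a memory polynomial in $d$ is defeated with $d=2^{O(1/\epsilon)}$ and $n=2^{O(1/\epsilon^2)}$. Our bounds thus leave room for algorithms which buy a better dependence on $\epsilon$ with powers of $\log n$. They also rely on the volume guarantee (\ref{vol}). They say nothing about algorithms which promise only the rounding (\ref{round}), since an ellipsoid may satisfy (\ref{round}) without having nearly minimal volume.
\end{remark}

\section{Conclusions}
We carried the growing threshold of the Margitron over from hyperplanes to ellipsoids. The resulting algorithm uses only the update $M\leftarrow M+yy^\top$ and approximates the John ellipsoid within $1+\epsilon$ in $O(1/\epsilon)+\log^*(n/d)$ passes, both terms arising from the single recursion (\ref{rec}). We also proved that for $\epsilon\ge1/\ln d$ no algorithm with $2^{d^{1/4}}$ bits of memory can improve on the term $1/\epsilon$ by more than a constant factor. Our lower bounds do not address the additive term, and for $\epsilon$ much smaller than $1/\ln d$ they do not match the upper bound.

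\end{document}
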